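# Folding the Time Line: Nearly Tight Bounds for Satisfiability Checking of Bounded Signal Temporal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Checking the consistency of Signal Temporal Logic (STL) requirements becomes expensive when their time bounds are large. We identify an arithmetic quantity that governs this cost. The *width* $\omega$ of a bounded formula measures how well the left endpoints of its nested intervals are approximated by multiples of one real period.

We give a sound and complete tableau that decides discrete-time satisfiability in time $2^{O(m\omega\log 2D)}$, up to polynomial factors. Here $m$ counts atoms and temporal subformulas other than top-level $\mathsf G$ conjuncts, and $D$ is the largest length of a nested interval. In dense time, with finitely variable signals, non-punctual nested intervals and horizon $H$, the bound is $2^{O(m\omega\log 2mH)}$.

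Conversely, under the Exponential Time Hypothesis (ETH), time $2^{\Omega(m\omega/\kappa^{3/2})}$ is necessary for **every** set of $\kappa$ nested intervals that contains $[0,1]$ or $[1,1]$ and has endpoints at most $H/5$.

In particular, all discrete-time formulas with $k$ distinct nested constants greater than 1 are decidable in time $2^{O(mH^{k/(k+1)})}$. For fixed $k$ this is **subexponential in the horizon**, and under ETH the exponent $k/(k+1)$ is optimal.

## 1 Introduction

Signal Temporal Logic (STL) [15] is widely used for timing requirements on cyber-physical systems. Detecting inconsistent or redundant requirements reduces to its satisfiability problem. A major obstacle is the size of the time bounds, since a few requirements can span thousands of samples.

Zamponi, Lammel, Bartocci and Chiari [25] attack this obstacle with a tableau whose JUMP rule skips instants at which no conflict can arise. They run it alongside two logical encodings, because none of the three engines dominates the others. This leaves two questions.

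**Worst case.** For a formula with horizon $H$ and $m$ atoms and temporal subformulas, exhaustive search takes time $2^{O(mH)}$. Must the exponent be linear in $H$ when only a few timing constants occur?

**Given constants.** Which timing constants make the problem hard, and how hard? NEXPTIME-completeness [14] does not distinguish one choice of constants from another.

**Example.** A conveyor carries items to a scanner and then to an ejector:

$$
\begin{aligned}
\varphi_1&:=\mathsf G_{[0,15000]}(\mathit{load}\leftrightarrow \mathsf F_{[3001,3001]}\,\mathit{scan})\\
\varphi_2&:=\mathsf G_{[0,15000]}(\mathit{load}\leftrightarrow \mathsf F_{[4999,4999]}\,\mathit{eject})\\
\varphi_3&:=\mathsf G_{[0,15000]}(\mathit{eject}\to \neg\mathsf F_{[0,1]}\,\mathit{scan}).
\end{aligned}
$$

A tableau that follows time carries an obligation for each of the last 4999 loading decisions. The delays are coprime, so there is no coarser time unit either.

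Both delays, however, are within one sample of a multiple of 1000. Place a reading head every 1000 samples and move all heads together. Then 23 heads, each seeing five consecutive samples, can check every constraint.

Dirichlet's approximation theorem provides an approximate period for any small set of delays. We prove that the best period gives an essentially optimal algorithm. If no good period exists, lattice duality yields short routes along the time line, and these routes can carry a large propositional formula.

Our contributions are:

1. the width $\omega$, and a *folded tableau* for bounded discrete-time STL whose exponent is $O(m\omega)$ up to a logarithmic factor (Theorem 5);
2. a corresponding bound in dense time, for finitely variable signals and non-punctual nested intervals (Theorem 6);
3. a lower bound $\Omega(m\omega/\kappa^{3/2})$ on the exponent, under ETH, for each set of $\kappa$ intervals that contains $[0,1]$ or $[1,1]$ and has endpoints at most $H/5$ (Theorem 9);
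4. the dependence $H^{k/(k+1)}$ of the exponent on the horizon for $k$ nested constants, and its optimality under ETH (Theorem 10).

The parameter $m$ does not count top-level conjuncts $\mathsf G_J\psi$. The upper bounds allow arbitrarily many of them, and the lower bounds use many.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the tableau, Section 5 the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Tableaux and encodings.** Melani et al. [20] introduced a tree-shaped tableau for bounded discrete-time STL, and Zamponi et al. [25] corrected its JUMP rule. Li et al. [14] proved that Mission-time LTL (MLTL) is NEXPTIME-complete, and PSPACE-complete when all intervals start at 0. We know of no earlier bound that is subexponential in the horizon for two or more arbitrary delays.

**Wide intervals.** Alur et al. [2] showed that an operator with a non-punctual interval $[a,b]$ needs only $O(b/(b-a))$ pending obligations. Bouyer et al. [5] recently obtained a bounded number of obligations by simple merging rules. Yu et al. [24] give a dense-time STL tableau with $O(|\varphi|r)$ clocks and $2^{O(|\varphi|r)}$ states, where $r$ is the resolution of the intervals. These methods read time in order, which corresponds to our period $P=H$.

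**Stacking.** Decision procedures for bounded dense time superimpose the unit intervals of the time line [4, 21]. This corresponds to a period that divides every constant. For one delay, the better of stacking and chronological order already gives the exponent $\sqrt H$. We use real periods that divide the constants only approximately, and weigh each error against the length of its interval.

**Circulant graphs and embeddings.** Abelian Cayley graphs of fixed degree expand poorly [7], and diameters of circulant graphs are governed by covering radii of lattices [17]. These facts motivate our two bounds. Obtaining a lower bound for each constraint structure by routing is an idea of Marx [18]. Exponents of the form $1-1/d$ are familiar from constraint problems on $d$-dimensional grids [19].

## 3 Background

**Signal Temporal Logic.** We use the definitions of [25]. Formulas are built from $\top$ and *atoms* by Boolean connectives and operators $\mathsf U_{[a,b]}$ with integers $0\le a\le b$. An atom is a linear constraint, with rational coefficients, on the current value of a signal $w:\mathbb N\to\mathbb R^n$. We have

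$$
(w,t)\models\psi\,\mathsf U_{[a,b]}\,\chi
\iff \exists t'\in[t+a,t+b]:\ (w,t')\models\chi \text{ and } \forall t''\in[t,t']:\ (w,t'')\models\psi .
$$

Put $\mathsf F_I\psi=\top\,\mathsf U_I\,\psi$ and $\mathsf G_I\psi=\neg\mathsf F_I\neg\psi$. A formula is satisfiable if it holds at time 0 on some signal. The strict until of MLTL can be rewritten using the intervals $[a,a]$ and $[0,b-a]$ [25].

In *dense time*, instants range over $\mathbb R_{\ge0}$. Signals are then *finitely variable*: each atom changes its truth value finitely often in every bounded interval. We do not require continuity.

The *length* of $I=[a,b]$ is $|I|=b-a+1$, and $I$ is *punctual* if $a=b$. The *horizon* $h(\varphi)$ is the largest sum of right endpoints along a chain of nested operators. Truth at $t$ depends only on the signal on $[t,t+h(\varphi)]$.

**Parameters.** An occurrence of a temporal operator is *nested* if it is in the scope of another one, and *outer* otherwise. Let $H\ge1$ be an integer and $\mathcal I$ a set of intervals within $[0,H]$. The class $\mathrm{STL}(\mathcal I,H)$ consists of the formulas of horizon at most $H$ whose nested intervals belong to $\mathcal I$. Outer intervals need not belong to $\mathcal I$.

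We write the input as

$$\varphi=\varphi_0\wedge\bigwedge_j\mathsf G_{J_j}\psi_j .$$

Let $m$ be the number of distinct atoms and until subformulas of $\varphi_0,\psi_1,\psi_2,\dots$, taken to be at least 1. Constants are written in binary. The notation $O^*(\cdot)$ hides a polynomial in $|\varphi|$ and $\log H$.

**Exponential Time Hypothesis.** Call a CNF *sparse* if each clause has at most three literals and each variable has at most three occurrences. Its size $N$ is the number of variables plus the number of clauses. By sparsification [11] and occurrence splitting [22], ETH [10] implies that, for some $\delta_0>0$, satisfiability of sparse CNFs cannot be decided in time $O(2^{\delta_0N})$.

## 4 Folded Tableau

### 4.1 The limits of chronological order

Consider the unsatisfiable formulas

$$
\chi_n=p\wedge \mathsf G_{[0,n]}\big((p\wedge\mathsf G_{[n,n]}p)\vee(\neg p\wedge\mathsf G_{[n,n]}\neg p)\big)\wedge\mathsf G_{[2n,2n]}\neg p .
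$$

**Proposition 1.** *For $n\ge1$, the tableau of [25] for $\chi_n$, with its JUMP rule, has at least $2^{n-1}$ distinct labels.*

Caching labels therefore does not help. Yet the contradiction is immediate if the instants $0$, $n$ and $2n$ are read together.

### 4.2 Width

For a real *period* $P\in[1,H]$, the *skew* $e_P(c)$ is the distance from $c$ to the nearest multiple of $P$. The *width* is

$$
\omega(\mathcal I,H)=\min_{1\le P\le H}\ \frac HP\cdot\max\Big(1,\ \max_{I=[a,b]\in\mathcal I}\frac{e_P(a)}{|I|}\Big).
$$

The first factor is roughly the number of heads. The second bounds, up to a constant, the number of truth changes that a head must remember for each operator.

**Lemma 2.** *Let $\omega=\omega(\mathcal I,H)$.*

1. *We have $1\le\omega\le\max(1,\max_{I=[a,b]\in\mathcal I}a/|I|)$.*
2. *Suppose the intervals $[a,b]\in\mathcal I$ with $a>1$ have at most $k$ distinct left endpoints, and have length at least $D_0$, where $1\le D_0\le H$. Then $\omega\le(H/D_0)^{k/(k+1)}$.*
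3. *An optimal rational period can be computed in time polynomial in $\omega$, $|\mathcal I|$ and $\log H$.*

### 4.3 Local rules

We translate $\varphi$ into rules on $O(m)$ *tracks*, which are functions $\{0,\dots,H\}\to\{0,1\}$. Each rule is *active* on a stated range of instants $t$.

Every atom and every nested until subformula $\theta$ has a track $z_\theta$. For a Boolean combination $\psi$ of these, $\hat\psi(t)$ denotes the same combination of their tracks at $t$. The first rule, active on $[0,H]$, requires that some real valuation gives all atoms their track values at $t$.

**Sliding disjunction.** Let $v(t)$ be a Boolean combination of tracks at $t$. The gadget $W(v,a,b)$ has an output track $y$, intended to satisfy $y(t)=\bigvee_{s=t+a}^{t+b}v(s)$.

If $a=b$, it has one further track $\sigma$, with rules $\sigma(t)=v(t)$ on $[0,H]$ and $y(t)=\sigma(t+a)$ on $[0,H-b]$.

If $a<b$, we use the block decomposition of van Herk [9] and Gil and Werman [8]. A track $\mu$ marks the starts of blocks, and tracks $\sigma,\pi$ hold suffix and prefix disjunctions within blocks:

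| Rule | Range |
|---|---|
| $\mu(t)=1$ | $t=a$ |
| $\mu(t)=0$ | $a<t<b$ |
| $\mu(t+b)=\mu(t+a)$ | $0\le t\le H-b$ |
| $\sigma(t)=v(t)\vee(\neg\mu(t+1)\wedge\sigma(t+1))$ | $a\le t<H$ |
| $\pi(t+1)=v(t+1)\vee(\neg\mu(t+1)\wedge\pi(t))$ | $a\le t<H$ |
| $y(t)=\sigma(t+a)\vee\pi(t+b)$ | $0\le t\le H-b$ |

In a gadget with $b>0$, the tracks other than $y$ are called *carriers*. A carrier, or a fragment of one, is *smooth* if it changes at most three times within any $b-a+1$ consecutive instants. Rules read all other tracks only at $t$ and $t+1$.

**Nested operators.** For $\theta=\psi\,\mathsf U_{[a,b]}\,\chi$ we use the standard decomposition into an untimed until and unary operators (cf. [16]). A track $u$ obeys

$$u(t)=\hat\psi(t)\wedge(\hat\chi(t)\vee u(t+1))\quad(t<H),\qquad u(H)=\hat\psi(H)\wedge\hat\chi(H).$$

Let $y$ and $y'$ be the outputs of $W(\hat\chi,a,b)$ and $W(\neg u,0,a)$. We require $z_\theta(t)=y(t)\wedge\neg y'(t)$ on $[0,H-b]$.

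**Outer operators.** Each outer subformula $\psi\,\mathsf U_{[a,b]}\,\chi$ of $\varphi_0$ has a track $o$ with

$$
o(t)=\begin{cases}
\hat\psi(t)\wedge o(t+1)&0\le t<a,\\
\hat\psi(t)\wedge(\hat\chi(t)\vee o(t+1))&a\le t<b,\\
\hat\psi(t)\wedge\hat\chi(t)&t=b.
\end{cases}
$$

At $t=0$ we require $\varphi_0$, evaluated on these tracks and the atom tracks. Finally, we require $\hat\psi_j(t)=1$ for $t\in J_j$.

**Lemma 3.** *If the rules have a solution, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, they have a solution with smooth carriers.*

### 4.4 The STEP and JUMP rules

Fix a period $P$. Put $L=\lfloor P\rfloor$, $q=\lceil H/P\rceil+2$, and $s_j=\lfloor jP\rfloor$. There are *heads* $j=0,\dots,q$. At *offset* $x\in\{0,\dots,L\}$, head $j$ is at instant $s_j+x$.

A carrier $z$ of $W(v,a,b)$ has *radius* $E_z=\lceil\max(e_P(a),e_P(b))\rceil+1$. Every other track has radius 1.

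A *label* $\Gamma$ gives, for each head $j$ and track $z$, a binary *window* $\Gamma_{j,z}(i)$ with $-E_z\le i\le E_z$. Windows of carriers must be smooth. In a *node* $(\Gamma,x)$, the bit $\Gamma_{j,z}(i)$ stands for $z(s_j+x+i)$.

Suppose a rule active at $t=s_j+x$ reads a carrier at $t+c$, with $c\in\{a,b\}$. Let $rP$ be a multiple of $P$ nearest to $c$. Then

$$|t+c-(s_{j+r}+x)|<e_P(c)+1. \tag{1}$$

Moreover $(j+r)P\le t+c+1+P/2\le H+1+P/2$, so $j+r\le q$. We therefore read this value from head $j+r$, and the values at $t$ and $t+1$ from head $j$. A node is *rejected* if some rule active at one of its heads is false.

**STEP.** A node $(\Gamma,x)$ with $x<L$ that is not rejected has as children all $(\Gamma',x+1)$ such that $\Gamma'_{j,z}(i)=\Gamma_{j,z}(i+1)$ for $-E_z\le i<E_z$.

A branch $(\Gamma^0,0),\dots,(\Gamma^L,L)$ may start from any label. It is *accepted* if no node on it is rejected and it satisfies the *seam condition*: for each $j<q$, the windows of head $j$ in $\Gamma^L$ and of head $j+1$ in $\Gamma^0$ agree on their common instants.

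**JUMP.** Let $T_x$ be the Boolean matrix of STEP at offset $x$. Suppose each head has the same active rules at all offsets $x,\dots,x'-1$. Then pass directly from $(\Gamma,x)$ to every $(\Gamma',x')$ with $T_x^{\,x'-x}(\Gamma,\Gamma')=1$.

The matrices at these offsets coincide, so JUMP is exactly a composition of STEP applications. It needs no assumption about conflicts, and it is computed by repeated squaring.

### 4.5 Correctness and complexity

**Lemma 4.** *For every period, the folded tableau has an accepted branch if and only if $\varphi$ is satisfiable in discrete time.*

Let $D\ge1$ bound the lengths of the intervals in $\mathcal I$. Let $\mathcal I^\bullet$ consist of the intervals $[c,c]$ for all endpoints $c$ of intervals in $\mathcal I$. The constants in the next two theorems are absolute.

**Theorem 5 (Discrete time).** *Satisfiability of $\varphi\in\mathrm{STL}(\mathcal I,H)$ is decidable within each of the time bounds*

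$$O^*\big(2^{O(m\,\omega(\mathcal I,H)\log 2D)}\big)\qquad\text{and}\qquad O^*\big(2^{O(m\,\omega(\mathcal I^\bullet,H))}\big).$$

**Theorem 6 (Dense time).** *If no interval in $\mathcal I$ is punctual, dense-time satisfiability of $\varphi\in\mathrm{STL}(\mathcal I,H)$ is decidable in time*

$$O^*\big(2^{O(m\,\omega(\mathcal I,H)\log 2mH)}\big).$$

Deleting a requirement increases none of the parameters. One call per requirement therefore gives a subset-minimal unsatisfiable core within the same bounds.

## 5 Lower Bounds

In this section, $\mathcal I=\{I_1,\dots,I_\kappa\}$, where $I_1$ is $[0,1]$ or $[1,1]$, and all endpoints are at most $A=\lfloor H/5\rfloor$. Write $\omega=\omega(\mathcal I,H)$.

Put $(a_1,D_1)=(1,1)$, and $(a_i,D_i)=(\min I_i,|I_i|)$ for $i\ge2$. For $a_i>0$, a *hop of type $i$* joins a *left end* $t$ and the instant $t+a_i$. It has *weight* $D_i$. A *walk* is a sequence of consecutive hops, each traversed in either direction.

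A *wiring* of a CNF places each variable and each clause at an instant. For each occurrence of a variable in a clause, it gives a *wire*: a nonempty walk within $[0,4A]$ from the variable to the clause. The *load* $\ell_i$ is the largest number of hops of type $i$, counted with multiplicity, that share a left end.

**Lemma 7.** *From a wiring one can construct in polynomial time a formula in $\mathrm{STL}(\mathcal I,H)$ with $m\le6\sum_iD_i\ell_i$. In either time domain, it is satisfiable if and only if the CNF is. It uses only Boolean signals and the temporal operators $\mathsf F$ and $\mathsf G$, and has temporal depth two.*

The next lemma is the link between the algorithm and the lower bound. If every period is poor, all instants are joined by light walks.

**Lemma 8.** *For every integer $1\le\Delta\le H$ there is a walk from $0$ to $\Delta$, within $[-A,\Delta+A]$, of total weight at most $2\kappa^{3/2}H/\omega$.*

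**Theorem 9 (Lower bound for given intervals).** *Assume ETH. There is an absolute constant $\delta>0$ with the following property. Let $\mathcal I$ be any set of $\kappa$ intervals that contains $[0,1]$ or $[1,1]$ and has endpoints at most $H/5$. In either time domain, no algorithm decides satisfiability for $\mathrm{STL}(\mathcal I,H)$ in time*

$$2^{\delta\,m\,\omega(\mathcal I,H)/\kappa^{3/2}}\cdot\mathrm{poly}(|\varphi|).$$

*This holds even if the algorithm and the polynomial depend on $\mathcal I$ and $H$, and even for formulas of the shape in Lemma 7.*

For each such $\mathcal I$, Theorems 5 and 9 determine the best coefficient of $m$ in the discrete-time exponent within a factor $O(\kappa^{3/2}\log 2D)$. For a fixed number of intervals of bounded length, that coefficient is $\Theta(\omega)$, wherever the intervals lie in $[0,H/5]$.

**Theorem 10 (Dependence on the horizon).** *Let $k\ge1$, and consider formulas of horizon at most $H$.*

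1. *If the nested intervals have at most $k$ distinct endpoints greater than 1, discrete-time satisfiability is decidable in time $O^*(2^{O(mH^{k/(k+1)})})$.*
2. *If they have at most $k$ distinct left endpoints greater than 1, it is decidable in time $O^*(2^{O(mH^{k/(k+1)}\log 2mH)})$. The same bound holds in dense time if no nested interval is punctual.*
3. *Assume ETH. There are constants $m_k$ and $\delta'>0$ such that neither the problem in (1) nor the dense-time problem in (2) is decidable in time $O^*(2^{\delta'H^{k/(k+1)}})$, even when $m\le m_k$.*

## 6 Conclusions

The cost of bounded STL satisfiability is governed by how well its delays admit a common approximate period. Folding the time line along the best period is subexponential in the horizon for any fixed number of delays. Under ETH and the hypotheses of Theorem 9, no algorithm has a substantially smaller exponent for any fixed choice of a few intervals.

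The factors $\kappa^{3/2}$ and $\log 2D$ (or $\log 2mH$ in dense time) still separate our bounds. The lower bounds use many top-level requirements, so they do not determine the exact cost of formulas whose length is logarithmic in $H$. We have not implemented the tableau. A natural experiment is to use the folded order of instants as a variable order in a symbolic solver.

## References

1. N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.* 7, 1994.
2. R. Alur, T. Feder, T. Henzinger. The benefits of relaxing punctuality. *J. ACM* 43, 1996.
3. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
4. P. Bouyer, N. Markey, J. Ouaknine, J. Worrell. On expressiveness and complexity in real-time model checking. ICALP 2008.
5. P. Bouyer, B. Srivathsan, V. Vishwanath. A simple obligation to Metric Interval Temporal Logic. arXiv:2607.13598, 2026.
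6. J. W. S. Cassels. *An Introduction to Diophantine Approximation.* Cambridge University Press, 1957.
7. J. Friedman, R. Murty, J.-P. Tillich. Spectral estimates for abelian Cayley graphs. *J. Combin. Theory B* 96, 2006.
8. J. Gil, M. Werman. Computing 2-D min, median, and max filters. *IEEE Trans. Pattern Anal. Mach. Intell.* 15, 1993.
9. M. van Herk. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. *Pattern Recognit. Lett.* 13, 1992.
10. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
12. L. Khachiyan. A polynomial algorithm in linear programming. *Soviet Math. Dokl.* 20, 1979.
13. D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77, 1916.
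14. J. Li, M. Vardi, K. Rozier. Satisfiability checking for Mission-time LTL (MLTL). *Inf. Comput.* 289, 2022.
15. O. Maler, D. Nickovic. Monitoring temporal properties of continuous signals. FORMATS/FTRTFT 2004.
16. O. Maler, D. Nickovic, A. Pnueli. From MITL to timed automata. FORMATS 2006.
17. J. Marklof, A. Strömbergsson. Diameters of random circulant graphs. *Combinatorica* 33, 2013.
18. D. Marx. Can you beat treewidth? *Theory Comput.* 6, 2010.
19. D. Marx, A. Sidiropoulos. The limited blessing of low dimensionality. SoCG 2014.
20. B. Melani, E. Bartocci, M. Chiari. A tree-shaped tableau for checking the satisfiability of Signal Temporal Logic with bounded temporal operators. *ACM Trans. Embed. Comput. Syst.* 24(5s), 2025.
21. J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. CONCUR 2009.
22. C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
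23. L. Valiant, G. Brebner. Universal schemes for parallel communication. STOC 1981.
24. G. Yu, J. Lee, K. Bae. Unfolding continuous time: interval-based tableaux for Signal Temporal Logic over finite signals. arXiv:2611.40900, 2026.
25. M. Zamponi, F. Lammel, E. Bartocci, M. Chiari. STLSat—An improved tableau for satisfiability checking of Signal Temporal Logic formulas. arXiv:2607.21081, 2026.

## A Theorem Proofs

Write $\|x\|$ for the distance from $x$ to the nearest integer. Substituting $\alpha=1/P$ gives

$$
\omega=\min_{1/H\le\alpha\le1}f(\alpha),\qquad
f(\alpha)=H\max\Big(\alpha,\ \max_{I=[a,b]\in\mathcal I}\frac{\|\alpha a\|}{|I|}\Big). \tag{2}
$$

### Proof of Proposition 1

We use the notation of [25]. In a poised node $u$ at time $t<n$, the operator $\mathsf G_{[0,n]}$ is marked. The first $p$ in its argument contributes $(t,t)$ to $N(u)$, and the first $\neg p$ contributes $(0,n)$ to $O(u)$. These intervals intersect and come from opposite literals. Hence JUMP is disabled, even with the shared-variable optimization.

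No generated obligation becomes active before time $n$. Both disjuncts are therefore locally consistent at each of the times $1,\dots,n-1$. The $2^{n-1}$ sequences of choices leave different sets of obligations. ∎

### Proof of Lemma 2

For (1), note that $H/P\ge1$ for every period, and take $P=H$ for the upper bound.

For (2), put $Q=(H/D_0)^{1/(k+1)}\ge1$. We use Dirichlet's theorem in the form given by Minkowski's linear forms theorem [6]: for any $k$ reals $\xi_i$ there is an integer $1\le n\le Q^k$ with all $\|n\xi_i\|\le1/Q$.

Apply it to the numbers $a/H$ for the left endpoints $a>1$, and let $\alpha=n/H$. Left endpoints 0 and 1 contribute at most $H\alpha$ to (2). Thus $f(\alpha)\le\max(Q^k,H/(QD_0))=Q^k$.

For (3), try $B=1,2,4,\dots$. Minimize $f$ on $[1/H,\min(1,B/H)]$, and stop when the minimum is at most $B$. That minimum is global, because $f(\alpha)>B$ for $\alpha>B/H$. We stop with $B<2\omega$.

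On this range each $\|\alpha a\|$ has $O(B)$ linear pieces, since $a\le H$. It suffices to evaluate $f$ at the ends and crossings of these pieces. ∎

### Proof of Lemma 3

Consider tracks satisfying the rules for gadgets and until operators.

First, every gadget has its intended output on $[0,H-b]$. This is immediate if $a=b$. Otherwise, the marks in $[a,H]$ are exactly the instants congruent to $a$ modulo $b-a$. So $(t+a,t+b]$ contains exactly one mark $s$. By the recurrences, $\sigma(t+a)$ is the disjunction of $v$ on $[t+a,s-1]$, and $\pi(t+b)$ is its disjunction on $[s,t+b]$.

Next let $\theta=\psi\,\mathsf U_{[a,b]}\,\chi$ be nested. We have $u(s)=1$ exactly when $\hat\chi$ holds at some $t'\in[s,H]$ and $\hat\psi$ holds on $[s,t']$. For $t\le H-b$, we claim that $z_\theta(t)=1$ exactly when $\hat\chi$ holds at some $t'\in[t+a,t+b]$ and $\hat\psi$ holds on $[t,t']$.

Such a $t'$ makes $y(t)$ true and makes $u$ true throughout $[t,t+a]$. Hence $z_\theta(t)=1$.

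Conversely, let $z_\theta(t)=1$. Then $u$, and hence $\hat\psi$, holds on $[t,t+a]$. Since $y(t)=1$, the first $t'\ge t+a$ with $\hat\chi(t')=1$ is at most $t+b$. Since $u(t+a)=1$, $\hat\psi$ holds on $[t+a,t']$. This proves the claim.

Let $w$ be any signal that agrees with the atom tracks. By induction, $z_\theta(t)$ is the truth value of $\theta$ on $w$ whenever $t\le H-h(\theta)$. The recurrence for $o$ then gives each outer until its correct value at 0. So the remaining rules hold exactly when $(w,0)\models\varphi$. This proves the first statement.

For the second, start from a model and define the tracks bottom-up. In a gadget with $a<b$, cut $[0,H]$ into blocks that start at the instants congruent to $a$ modulo $b-a$. The first and last blocks may be incomplete. Let $\mu$ mark those instants, and let $\sigma,\pi$ be the suffix and prefix disjunctions of $v$ within blocks. Define the other tracks by their rules, using 0 where no value is prescribed.

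All rules hold. If $a<b$, each carrier is monotone on each block, and any $b-a+1$ consecutive instants meet at most two blocks. Hence the carrier is smooth. If $a=b$, smoothness is automatic. ∎

### Proof of Lemma 4

Suppose $\varphi$ is satisfiable, and take a solution with smooth carriers. Extend each track to $\mathbb Z$ by repeating its first and last values. This preserves smoothness. The windows seen by the heads form an accepted branch.

Conversely, take an accepted branch and a track $z$. By STEP, the windows of head $j$ combine into one word on

$$Y_j=[s_j-E_z,\ s_j+L+E_z].$$

We have $s_{j+1}-s_j\in\{L,L+1\}$. Thus $Y_j\cap Y_{j+1}$ lies both in the last window of head $j$ and in the first window of head $j+1$. The two words agree there by the seam condition.

An instant in $Y_j\cap Y_{j'}$ belongs to every intermediate $Y_i$. So the words define a single track.

Every $t\in[0,H]$ equals $s_j+x$ for some head $j$ and offset $x$. By (1), the node at offset $x$ evaluates the rules active at $t$ on these tracks. It is not rejected, so the rules hold. Lemma 3 applies. ∎

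### Proof of Theorem 5

Width is monotone in the set of intervals, so we may assume that $\mathcal I$ is exactly the set of nested intervals of $\varphi$.

Let $S$ be the number of labels. Smooth windows can be enumerated letter by letter, since every smooth word extends by repeating its last letter. Consistency of a valuation of the atoms is decided by at most $2^m$ linear programs [12], after splitting disequalities.

There are $O(|\varphi|)$ rules, each active on an interval. The active rules therefore change at $O(q|\varphi|)$ offsets. Applying JUMP between these offsets computes $T_0\cdots T_{L-1}$ with $O(q|\varphi|\log 2H)$ products of $S\times S$ Boolean matrices. For each nonzero entry, we test the last node and the seam condition.

Note that $q+1\le5H/P$. It remains to bound $S$.

For the second bound, take an optimal period for $\mathcal I^\bullet$, using Lemma 2(3). A label then has

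$$O\Big(m\cdot\frac HP\cdot\big(1+\max_c e_P(c)\big)\Big)=O(m\,\omega(\mathcal I^\bullet,H))$$

bits, where $c$ ranges over the endpoints.

For the first bound, take an optimal period for $\mathcal I$. Consider a nested operator with interval $I=[a,b]$, and put $e=e_P(a)$. Since $e_P(b)\le e+|I|$, all windows of its carriers have length $O(e+|I|)$.

In $W(\hat\chi,a,b)$, a smooth window has $O(1+e/|I|)$ changes. In $W(\neg u,0,a)$ with $a\ge1$, the radius is at most $a+1\le2a$, because $e\le a$. A smooth window there has at most 12 changes.

So, for some integer $c=O(1+e/|I|)$, each of these windows has length at most $c|I|$ and at most $c$ changes. The number of possibilities for one window is at most

$$2\sum_{i\le c}\binom{c|I|}{i}\le2(3|I|)^c .$$

Windows of other tracks have three bits. Multiplying over all tracks and heads gives $S\le2^{O(m\omega\log 2D)}$. A label has length $O(m\omega D)$, which is also within this bound. ∎

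### Proof of Theorem 6

For a positive integer $\lambda$, let $\varphi^\lambda$ be $\varphi$ with all endpoints multiplied by $\lambda$.

**Step 1: discretization.** Let $g$ be a nondecreasing surjection between two time domains, with $g(t+\lambda)=g(t)+\lambda'$. It maps each closed interval onto the closed interval between the images of its ends. Induction on $\theta$ gives

$$(w\circ g,t)\models\theta^{\lambda}\iff(w,g(t))\models\theta^{\lambda'}. \tag{3}$$

Applying (3) to $t\mapsto\lfloor\lambda t\rfloor$ turns a discrete model of $\varphi^\lambda$ into a dense model of $\varphi$.

Conversely, take a dense model and make it constant after $H$. Let $0=f_0<\dots<f_{p-1}<1$ include the fractional parts of all instants at which an atom changes. For integers $j\ge0$, map $j+f_i$ to $2pj+2i$, and map the following open gap to $2pj+2i+1$. Atoms are constant on the fibres of this map. By (3), $\varphi^{2p}$ has a discrete model.

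**Step 2: normal form.** Suppose $\varphi^\lambda$ is satisfiable, with $\lambda\ge2$. Take the solution on $[0,\lambda H]$ built in the proof of Lemma 3. A *column* is a valuation of all tracks at one instant. The number of possible columns is $K=2^{O(m)}$, independently of $\lambda$.

Say that $j\lambda+x$, with $0\le j<H$ and $0\le x<\lambda$, has *unit* $j$ and *phase* $x$. No nested interval is punctual, so every carrier is monotone on blocks that start at multiples of $\lambda$. Altogether the carriers change $O(mH)$ times. We can therefore divide the phases $1,\dots,\lambda-1$ into $n=O(mH)$ consecutive *runs* such that, in every unit, all carriers are constant on each run.

Fix a unit and a run. The same rules are active at all its instants. Positive delays are multiples of $\lambda$, so each delayed read has a constant value on the run. The rules thus reduce to one relation $R$ between a column and its successor.

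Every column $c$ of the run satisfies $R(c,c)$. Only rules that mention $t+1$ need checking.

- The recurrences for $u$ and $o$ apply to the next value a map of the form $\xi\mapsto\beta\vee(\gamma\wedge\xi)$, determined by $c$. Such a map is idempotent.
- Where the recurrences for $\sigma$ and $\pi$ are active, $c$ has $\mu=0$, $v\le\sigma$ and $v\le\pi$. Hence $\sigma=v\vee\sigma$ and $\pi=v\vee\pi$.

Remove loops from the sequence of columns in the run, keeping its first and last values. At most $K$ columns remain. Then repeat columns until there are exactly $K$. Do this in every unit and every run.

The values of delayed reads and the pairs of columns at the boundaries of runs are preserved. We obtain a solution for $\varphi^{\lambda'}$ with $\lambda'=1+nK$. Its carriers are still monotone on blocks, and hence smooth. They change only immediately after the phases $0,K,\dots,nK$. There are $M=(n+1)H$ such *permitted places*.

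**Step 3: the algorithm.** Let $P$ be optimal for $(\mathcal I,H)$. For every $n$ up to the bound $O(mH)$, build the tableau of $\varphi^{\lambda'}$ with $\lambda'=1+nK$ and period $\lambda'P$. Keep only nodes whose carrier windows change at permitted places. Multiply the STEP matrices one at a time; there are at most $\lambda'H\le2^{O(m)}H^2$ of them.

By Steps 1 and 2 and the proof of Lemma 4, one of these tableaux accepts exactly when $\varphi$ has a dense model.

An interval $I=[a,b]$ now has skew $\lambda'e_P(a)$ and length $\lambda'(b-a)+1\ge\lambda'|I|/2$. As in the proof of Theorem 5, each of its carrier windows has at most $c=O(1+e_P(a)/|I|)$ changes. There are at most $2(M+1)^c$ such windows at a given offset. Hence each offset has $2^{O(m\omega\log 2mH)}$ labels, which proves the bound. ∎

### Proof of Lemma 7

For each type $i$, introduce $|I_i|\ell_i\le2D_i\ell_i$ propositions. Number the hops of type $i$ with left end $t$, and assign to the $j$-th one the proposition indexed by $(i,\ t\bmod|I_i|,\ j)$. Distinct hops with the same proposition then have disjoint intervals $t+I_i$, also as real intervals.

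For a hop of type $i$ with left end $t$ and proposition $p$, add the conjunct

$$\mathsf G_{[t,t]}(\mathsf F_{I_i}p\leftrightarrow\mathsf G_{I_i}p).$$

It says that $p$ is constant on $t+I_i$. The *port* of the hop at $t$ is $\mathsf F_{I_i}p$, and its port at $t+a_i$ is $p$. Since $a_i\in I_i$, the two ports have equal values.

Now add conjuncts of the form $\mathsf G_{[t,t]}(\cdots)$ stating that:

- consecutive hops of a wire have equal ports at the instant where the wire passes from one to the other;
- all wires of a variable have equal first ports;
- each clause is true when its variables are replaced by the last ports of its wires.

In any model, all wires of a variable carry one value, and these values satisfy the CNF.

Conversely, take a satisfying assignment. For each hop, give its proposition the value of its variable on $t+I_i$. Make propositions false elsewhere. Disjointness makes this a well-defined model in both time domains.

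The horizon is at most $5A\le H$. Each proposition contributes one atom and two until subformulas to $m$. ∎

### Proof of Lemma 8

Put $\rho=\omega/H$. Lemma 2(1) gives $\rho\le1/5$. Let $J=\{i:D_i\le1/(2\rho)\}$, so that $1\in J$.

For $i\notin J$ we have $\|\alpha a_i\|/D_i<\rho$ for every $\alpha$. For $0\le\alpha\le1/2$ we have $\|\alpha a_1\|/D_1=\alpha$. Therefore (2), together with periodicity and symmetry in $\alpha$, gives

$$\max_{i\in J}\frac{\|\alpha a_i\|}{D_i}\ge\rho\qquad\text{whenever }\|\alpha\|\ge1/H. \tag{4}$$

Taking $\alpha=1/H$ gives an index $j\in J$ with $a_j/D_j\ge\omega$. If $j=1$, then $\omega=1$ and $\Delta$ unit hops suffice. Assume $j\ne1$.

**The lattice of closed walks.** Give $\mathbb R^J$ the Euclidean norm $|x|_D=(\sum_iD_i^2x_i^2)^{1/2}$, and let $\mathbf e_i$ be its coordinate vectors. Put

$$V=\Big\{x:\sum_ia_ix_i=0\Big\},\qquad\Lambda=V\cap\mathbb Z^J .$$

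Since $a_1=1$, the vectors $\mathbf e_i-a_i\mathbf e_1$ with $i\ne1$ form a basis of $\Lambda$. Every nonzero element of the dual lattice $\Lambda^*$ is thus the restriction to $V$ of a form $x\mapsto\sum_iy_ix_i$, where $y$ is a nonzero integer vector with $y_1=0$.

Its norm is the least norm of an extension to $\mathbb R^J$, namely

$$\min_{\alpha\in\mathbb R}\Big(\sum_{i\in J}\frac{(y_i-\alpha a_i)^2}{D_i^2}\Big)^{1/2}.$$

This is at least $\rho$, by the following cases.

- If $|\alpha|\ge1/2$, the first coordinate alone gives at least $1/2$.
- If $1/H\le|\alpha|<1/2$, apply (4).
- If $|\alpha|<1/H$, choose $i$ with $y_i\ne0$. Then $|\alpha a_i|\le1/5$, so $|y_i-\alpha a_i|/D_i\ge\frac45\cdot2\rho$.

Banaszczyk's transference theorem [3] states that, for a Euclidean lattice of rank $n$, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$. Hence every point of $V$ is within distance $\kappa/(2\rho)$ of $\Lambda$.

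**Rounding a fractional walk.** Let $x=(\Delta/a_j)\mathbf e_j$. Then $\sum_iD_i|x_i|\le H/\omega$ and $x-\Delta\mathbf e_1\in V$. Choose $z'\in\Lambda$ nearest to $x-\Delta\mathbf e_1$, and put $z=\Delta\mathbf e_1+z'$.

The vector $z$ is integral, and $\sum_ia_iz_i=\Delta$. By Cauchy–Schwarz,

$$\sum_iD_i|z_i|\le\frac H\omega+\sqrt\kappa\cdot\frac{\kappa}{2\rho}\le\frac{2\kappa^{3/2}H}{\omega}.$$

For each $i$ with $a_i>0$, take $|z_i|$ hops of type $i$, directed by the sign of $z_i$. Order them as follows: move right when below $\Delta$, move left when above $\Delta$, and use any remaining hop when at $\Delta$. A hop in the required direction is always available, because the remaining hops sum to the remaining displacement. The walk stays within $[-A,\Delta+A]$. ∎

### Proof of Theorem 9

Fix $\mathcal I$ and $H$, and fix walks $\Pi_\Delta$ from Lemma 8 for $1\le\Delta<2A$. Let $n_i$ be their total number of hops of type $i$. Then

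$$\sum_iD_in_i\le4A\kappa^{3/2}H/\omega .$$

Given a sparse CNF of size $N$, distribute its variables and clauses evenly over $[A,2A-1]$. Each instant receives at most $g=3\lceil N/A\rceil$ ends of wires. Put $B=\lfloor2g/A\rfloor+1$.

We route through intermediate points, following Valiant and Brebner [23], but choose them greedily. For a wire from $u$ to $u'$, choose $v\in[2A,3A-1]$ such that each of the pairs $(u,v)$ and $(u',v)$ has so far been used fewer than $B$ times. Each end excludes at most $g/B<A/2$ choices, so such a $v$ exists.

The wire follows $u+\Pi_{v-u}$ and then the reverse of $u'+\Pi_{v-u'}$. It is nonempty and stays within $[0,4A]$.

In the end, each pair is used at most $B+1$ times. A given hop of $\Pi_\Delta$ is translated to a given left end by at most one pair $(u,v)$. Hence $\ell_i\le(B+1)n_i$.

We have $B+1\le6N/A^2+8$ and $H/10\le A\le H/5$. Lemma 7 therefore gives an equisatisfiable formula, of size polynomial in $N$, with

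$$m\le C\kappa^{3/2}(N+H^2)/\omega$$

for an absolute constant $C$.

Let $\delta=\delta_0/(2C)$. An algorithm as in the statement would decide the CNF in time $2^{\delta_0(N+H^2)/2}\,\mathrm{poly}(N)$. Since $H$ is fixed, this contradicts ETH. ∎

### Proof of Theorem 10

Parts (1) and (2) follow from Theorems 5 and 6 and Lemma 2(2) with $D_0=1$, applied to $\mathcal I^\bullet$ and to $\mathcal I$ respectively.

For (3), take a sparse CNF of size $N$. Let $n\ge2$ be least with $n^k\ge N$, and let $H=5n^{k+1}$. In discrete time use the intervals $[n^i,n^i]$ for $0\le i\le k$. In dense time use $[0,1]$ and the intervals $[n^i,n^i+1]$ for $1\le i\le k$. In both cases, hops of displacement $1,n,\dots,n^k$ are available, each of weight at most 2.

Identify the instants below $n^{k+1}$ with their base-$n$ digits $(x_0,\dots,x_k)$. Place the variables and clauses at distinct points of the layer $x_k=0$. By Kőnig's edge-colouring theorem [13], the occurrences split into three matchings. Extend each matching, directed from variables to clauses, to a permutation of the layer.

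Every permutation of a finite product $X\times Y$ is a composition of three permutations that change only the $X$, the $Y$, and the $X$ coordinate, in that order (see [1]). Indeed, join the source and target $Y$-coordinates of each element. This gives an $|X|$-regular bipartite multigraph, and a proper edge colouring by $X$ supplies the intermediate $X$-coordinates. By induction, each of our permutations is a composition of $2k-1$ permutations that each change only one digit $i<k$.

For such a permutation, route a wire whose current $i$-th digit is $x$ as follows. It moves up to level $x_k=x$, moves along digit $i$ to its new value, and returns to level 0. Each hop along digit $k$ is used at most twice, and each other hop at most once.

A wire is nonempty because its ends are distinct. Summing over the three matchings, every load is at most $6(2k-1)$. Lemma 7 gives an equisatisfiable formula of size polynomial in $N$, with

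$$m\le m_k:=72(k+1)(2k-1).$$

For large $N$ we have $H^{k/(k+1)}\le5n^k\le10N$. With $\delta'=\delta_0/20$, the excluded running time would decide sparse CNFs in time $2^{\delta_0N/2}\,\mathrm{poly}(N)$, contradicting ETH. ∎
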